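\documentclass[a4paper,reqno]{amsart}

\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wc}{\rightharpoonup}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\NE}[1]{\textup{($\sharp_{#1}$)}}
\newcommand{\OP}[1]{\textup{(O$_{#1}$)}}
\newcommand{\RA}[1]{\textup{(R$_{#1}$)}}
\newcommand{\ES}[1]{\textup{(E$_{#1}$)}}

\begin{document}

\title[Opial's condition as a fixed point property]{Opial's condition as a fixed point property\\ of weakly sequentially non-expansive mappings}
\author{Claude}
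\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H10, 47H09, 46B20, 47J26}

\keywords{Fixed point theorems, Opial spaces, weak sequential non-expansiveness, approximate fixed points, Franchetti constant}


\begin{abstract}
A mapping is weakly sequentially non-expansive if it does not increase the asymptotic distance between a weakly convergent sequence and its limit. Wihler, who introduced this class, obtained fixed points by assuming Opial's condition, reflexivity, and a restriction on approximate orbits. We show that the last two assumptions can be discarded, and that the first one is characterized by the conclusion: a Banach space $\X$ has Opial's property if and only if every weakly sequentially non-expansive self-map of a weakly compact convex subset of $\X\oplus_2\X$ has a fixed point. The weak convergence theorem for fixed point iterations characterizes Opial's property as well, while approximate fixed points characterize its non-strict version. In $L^p$, $p\neq2$, even weakly sequential contractions can be fixed point free, and we determine the critical constant. The passage to the square cannot be avoided: for $\beta>1$, the norm $\max\{\norm{\cdot}_2,\beta\norm{\cdot}_\infty\}$ on $\ell_2$ violates Opial's condition, yet the fixed point theorem holds precisely when $\beta\le\sqrt2$.
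\end{abstract}

\maketitle

\section{Fixed points under asymptotic Lipschitz bounds}

Let $\X$ be a real Banach space, and let $f:\,\M\to\M$ be a self-map of a set $\M\subset\X$ of the following type:
\begin{itemize}
\item[(W)] The set $\M$ is non-empty, \emph{convex}, and \emph{weakly compact}.
\end{itemize}
In a reflexive space, these are the non-empty bounded closed convex sets. We are interested in the fixed point set $\Fix(f)$, and in its approximation by the iteration
\begin{equation}\label{eq:fp}
x_{n+1}=f(x_n),\qquad n\ge0.
\end{equation}
An orbit $\Sigma=\{x_n\}_n$ of~\eqref{eq:fp} is \emph{asymptotically regular} if $\norm{x_{n+1}-x_n}\to0$. We write $\Lambda(\Sigma)$ for the set of all $z\in\X$ such that $\norm{x_n-z}$ converges.

Wihler~\cite{Wih} has recently studied~\eqref{eq:fp} without any global Lipschitz bound on~$f$. Our question is which geometry of $\X$ such a theory requires. We first review the mappings, the spaces, and the available results.

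\subsection*{I. Weak sequential non-expansiveness}
For $k>0$, consider the property:
\begin{itemize}
\item[\NE{k}] Whenever $y_n\wc y$ in $\M$, it holds that
\[
\liminf_{n\to\infty}\norm{f(y_n)-f(y)}\le k\liminf_{n\to\infty}\norm{y_n-y}.
\]
\end{itemize}
For $k=1$, these are the \emph{weakly sequentially non-expansive} mappings of~\cite{Wih}. By passing to subsequences along which both norms converge, we see that \NE{k} is equivalent to
\begin{equation}\label{eq:diff}
\limsup_{n\to\infty}\big(\norm{f(y_n)-f(y)}-k\norm{y_n-y}\big)\le0\qquad\text{whenever }y_n\wc y\text{ in }\M.
\end{equation}
In particular, $f$ is norm continuous. (The discontinuous mapping displayed in~\cite[\S1]{Wih} violates \NE{1} along norm null sequences.) If $\M$ is norm compact, then \NE{k} says nothing more than continuity. Any existence theorem for the whole class therefore contains Brouwer's theorem.

\subsection*{II. The Opial condition}
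For $k\in(0,1]$, the corresponding property of $\X$ reads:
\begin{itemize}
\item[\OP{k}] Whenever $x_n\wc y$ in $\X$, it holds that
\begin{equation}\label{eq:Opial}
k\liminf_{n\to\infty}\norm{x_n-y}<\liminf_{n\to\infty}\norm{x_n-z}\qquad\forall z\neq y.
\end{equation}
\end{itemize}
Spaces with \OP{1} are the \emph{Opial spaces}. Hilbert spaces and the spaces $\ell_p$, $1<p<\infty$, are of this kind, whereas $L^p(0,1)$ is not for $p\neq2$, see~\cite{Opi}; every separable space has an equivalent Opial norm~\cite{Dul}. The \emph{non-strict Opial condition} is \OP{1} with $\le$ in place of $<$. Since the right-hand side of~\eqref{eq:Opial} is at least $\norm{y-z}>0$, the non-strict condition holds if and only if \OP{k} holds for all $k<1$.

\subsection*{III. Existence of fixed points}
For non-expansive mappings, Opial's condition is sufficient for the existence of fixed points, but far from necessary. The Browder--G\"ohde--Kirk theorem covers all uniformly convex spaces, and a recent preprint~\cite{OAI} covers all reflexive spaces. Uniform convexity also suffices for Browder's semicontractive mappings~\cite{Bro68} and for Nussbaum's locally almost non-expansive mappings~\cite{Nus}; see also~\cite{Pet}. These two classes are the closest classical relatives of \NE{1}, and both are contained in it. In a Hilbert space, \NE{1} makes $I-f$ pseudomonotone, so that this case is accessible by the methods of Brezis~\cite{Bre}.

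For \NE{1} itself, fixed points are obtained in~\cite[Thm.~2.2]{Wih} in reflexive Opial spaces, under a further condition~($\flat$) that prevents $f$ from expanding distances along approximate orbits. In the same spaces, an asymptotically regular orbit $\Sigma$ with $\Fix(f)\subset\Lambda(\Sigma)$ converges weakly to a fixed point~\cite[Thm.~3.6]{Wih}. The classical results suggest that Opial's condition might be dispensable here, too.

\subsection*{Goal of the paper}
We prove that it is not. Let $\X\oplus_p\X$, $1\le p<\infty$, denote $\X\times\X$ with the norm $(\norm{x}^p+\norm{x'}^p)^{1/p}$. Our main result (Theorem~\ref{thm:main}) shows, for an arbitrary Banach space, that
\begin{quote}
\emph{$\X$ is an Opial space if and only if every weakly sequentially non-expansive self-map of a set of type~\textup{(W)} in $\X\oplus_p\X$ has a fixed point.}
\end{quote}
In particular, reflexivity and ($\flat$) are not needed. The theorem covers all $k\le1$, and it contains a converse to the weak convergence theorem as well. Approximate fixed points correspond in the same way to the non-strict Opial condition (Theorem~\ref{thm:approx}). As an application, we find the exact range of $k$ for which \NE{k} yields fixed points in $L^p$ (Theorem~\ref{thm:Lp}).

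Our existence theorem (Theorem~\ref{thm:ex}) requires~\eqref{eq:Opial} only for \emph{one} sequence on each continuous curve. This is strictly weaker than Opial's condition, and it allows us to show that the square in the above statement cannot be omitted (Theorem~\ref{thm:James}).

\section{Existence of fixed points}

By a \emph{ray} in a set $\M\subset\X$ we mean a norm continuous mapping $\gamma:\,[0,\infty)\to\M$. The following condition on $\M$ will replace \OP{k}.
\begin{itemize}
\item[\RA{k}] For every ray $\gamma$ in $\M$ there are $t_n\to\infty$ such that $x_n=\gamma(t_n)$ converges weakly to a point $y$ and satisfies~\eqref{eq:Opial}.
\end{itemize}

\begin{example}\label{ex:R}
If $\X$ satisfies \OP{k}, then every set of type (W) satisfies \RA{k}, by the Eberlein--\v{S}mulian theorem. Moreover, \RA{k} holds for norm compact sets in any space. Hence the next theorem includes Schauder's theorem for compact convex sets.
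\end{example}

\begin{theorem}\label{thm:ex}
Let $\M$ be a set of type \textup{(W)} in a Banach space, and suppose that $\M$ satisfies \RA{k}. Then every mapping $f:\,\M\to\M$ with \NE{k} has a fixed point.
\end{theorem}

The proof rests on a fact about arbitrary continuous mappings. To derive it, we use Schauder projections built from distance functions; compare the weak approximate fixed point sequences in~\cite{Bar}. We also need Browder's continuation theorem~\cite{Bro60}: if $P$ is a non-empty compact convex set in a finite-dimensional space, and $H:\,P\times[a,b]\to P$ is continuous, then $\{(x,s):\,H(x,s)=x\}$ has a connected subset that meets both $P\times\{a\}$ and $P\times\{b\}$.

\begin{proposition}\label{prop:ray}
Let $\M\subset\X$ be non-empty, separable, bounded, and convex, and let $f:\,\M\to\M$ be norm continuous. Then there is a ray $\gamma$ in $\M$ such that
\begin{equation}\label{eq:ray}
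\limsup_{t\to\infty}\big(\norm{\gamma(t)-v}-\norm{f(\gamma(t))-v}\big)\le0\qquad\forall v\in\M.
\end{equation}
\end{proposition}

\begin{proof}
Let $\{v_i\}_{i\ge1}$ be dense in $\M$. For $n\ge1$, put $\Phi_n(x)=(\norm{x-v_i})_{i\le n}\in\mathbb{R}^n$. Since $\Phi_n(\M)$ is bounded, there are finitely many points $a_j\in\M$ such that the functions
\[
\psi_j(x)=\max\{0,\,1/n-|\Phi_n(x)-\Phi_n(a_j)|_\infty\}
\]
have no common zero in $\M$. Define $R_n(x)=\sum_j\psi_j(x)a_j/\sum_j\psi_j(x)$, and let $R_s=(n+1-s)R_n+(s-n)R_{n+1}$ for $s\in[n,n+1]$. The convexity of the norm gives
\begin{equation}\label{eq:R}
\norm{R_s(x)-v_i}\le\norm{x-v_i}+1/n\qquad\forall x\in\M,\quad i\le n\le s.
\end{equation}
The mapping $H(x,s)=R_s(f(x))$ is continuous on $\M\times[1,\infty)$. For $s\le L$, its values lie in the convex hull $P_L$ of a finite subset of $\M$.

Next, consider the decreasing sequence of sets
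\[
W_n=\{(x,s)\in\M\times[n,\infty):\,\norm{x-H(x,s)}<1/n\}.
\]
Each $W_n$ is relatively open in the convex set $\M\times[n,\infty)$, so its components are relatively open and path connected. The set $S_n=\{(x,n):\,x=H(x,n)\}\subset W_n$ is compact. Therefore, the family $\mathcal{Q}_n$ of those components of $W_n$ that meet $S_n$ is finite.

Fix an integer $L\ge2$. Browder's theorem, applied on $P_L\times[1,L]$, provides a connected set $C$ of solutions of $x=H(x,s)$ that contains a point with $s=1$ and a point $w$ with $s=L$. For $n\le L$, let $Q_n$ be the component of $W_n$ containing $w$. Then $Q_1\supset\dots\supset Q_L$, and we claim that $Q_n\in\mathcal{Q}_n$. Indeed, since $C\cap\{s\ge n\}\subset W_n$, the non-empty set $C\cap Q_n$ is open and closed in $C\cap\{s\ge n\}$. If it were contained in $\{s>n\}$, it would be open and closed in $C$, and hence equal to $C$. This is impossible, as $C$ has a point with $s=1$.

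We thus have nested chains of every finite length. Since each $\mathcal{Q}_n$ is finite, a diagonal argument yields an infinite chain $Q_1\supset Q_2\supset\cdots$ with $Q_n\in\mathcal{Q}_n$. Pick $w_n\in Q_n$, and join $w_n$ to $w_{n+1}$ by a path in $Q_n$, parametrized over $[n-1,n]$. The resulting path $t\mapsto(\gamma(t),s(t))$ stays in $W_n$ for $t\ge n$. By~\eqref{eq:R},
\[
\norm{\gamma(t)-v_i}\le\norm{f(\gamma(t))-v_i}+2/n\qquad\text{for }i\le n\le t,
\]
and~\eqref{eq:ray} follows by density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Recall that $f$ is norm continuous. Choose a singleton $D_0\subset\M$, and let $D_{n+1}$ be the convex hull of $D_n\cup f(D_n)$. The closure $\M_0$ of $\bigcup_nD_n$ is separable, convex, weakly closed, and invariant under $f$. Let $\gamma$ be the ray in $\M_0$ from Proposition~\ref{prop:ray}, and take $x_n=\gamma(t_n)\wc y\in\M_0$ as in \RA{k}. Using~\eqref{eq:ray} with $v=f(y)$, and then \NE{k}, we obtain
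\[
\liminf_{n\to\infty}\norm{x_n-f(y)}\le\liminf_{n\to\infty}\norm{f(x_n)-f(y)}\le k\liminf_{n\to\infty}\norm{x_n-y}.
\]
By~\eqref{eq:Opial}, this forces $f(y)=y$.
\end{proof}

\section{Necessity of the Opial condition}

\subsection{Mappings without fixed points}

Klee~\cite{Kle} constructed continuous fixed point free mappings on non-compact convex sets by retracting onto a ray and shifting along it. We adapt his idea to the weak topology. Our mappings will be weak-to-norm continuous outside an exceptional set $Z$, and their jumps at $Z$ will be small enough for \NE{k}. Recall that the weak topology of a separable weakly compact set is induced by a metric, which we denote by $d$.

\begin{lemma}\label{lem:ext}
Let $\M$ be a separable set of type \textup{(W)}, and let $A,Z\subset\M$ be non-empty and disjoint, with $Z$ and $A\cup Z$ weakly closed. Suppose that, for some $r>0$,
\begin{equation}\label{eq:jump}
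\liminf_{n\to\infty}\norm{w_n-y}\ge r\qquad\text{whenever }w_n\in A\text{ and }w_n\wc y\in Z.
\end{equation}
Let $\gamma$ be a ray in $\M$ with $\gamma(0)=0$ and $\norm{\gamma(t)}\le kr$ for all $t$, and let $\sigma:\,A\to[0,\infty)$ be weakly continuous. Then there is a mapping $f:\,\M\to\gamma([0,\infty))$ with \NE{k} such that $f=\gamma\circ\sigma$ on $A$ and $f=0$ on $Z$.
\end{lemma}

\begin{proof}
We first extend~\eqref{eq:jump} to a weak neighborhood of $A$. Write $\rho=d(\cdot,Z)$, and let $\{v_i\}_{i\ge1}$ be norm dense in $\M$. For $w\in A$, let $U_w$ be the set of all $x\in\M$ with
\[
d(x,w)<\rho(w)/2\qquad\text{and}\qquad\norm{x-v_i}>\norm{w-v_i}-\rho(w)\quad\forall i\le1/\rho(w).
\]
By the weak lower semicontinuity of the norm, $U=\bigcup_{w\in A}U_w$ is weakly open in $\M$, and $A\subset U\subset\M\setminus Z$. Suppose that $x_n\in U_{w_n}$ and $x_n\wc y\in Z$. Then $\rho(w_n)\le2\rho(x_n)\to0$. Consequently, $w_n\wc y$, and
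\[
\liminf_{n\to\infty}\big(\norm{x_n-v}-\norm{w_n-v}\big)\ge0
\]
for each $v=v_i$, hence for all $v\in\M$. Taking $v=y$, we see that~\eqref{eq:jump} holds with $U$ in place of $A$.

The set $A$ is closed in the metric space $(\M\setminus Z,d)$. By the theorems of Tietze and Urysohn, $\sigma$ extends to a weakly continuous function $\M\setminus Z\to[0,\infty)$, and there is a weakly continuous function $\chi:\,\M\setminus Z\to[0,1]$ with $\chi=1$ on $A$ and $\chi=0$ outside $U$. Define
\[
f(x)=\begin{cases}\gamma(\chi(x)\sigma(x))&\text{if }x\notin Z,\\0&\text{if }x\in Z.\end{cases}
\]
Let $y_n\wc y$ in $\M$. If $y\notin Z$, then $f(y_n)\to f(y)$ in norm. If $y\in Z$, then $\norm{f(y_n)-f(y)}$ vanishes for $y_n\notin U$, and is at most $kr$ for $y_n\in U$. Since~\eqref{eq:jump} holds for $U$, we obtain~\eqref{eq:diff} in both cases.
\end{proof}

We will apply the lemma to rays $\gamma$ in $\X$ with the following escape property.
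\begin{itemize}
\item[\ES{k}] It holds that $\limsup_{t\to\infty}\norm{\gamma(t)}\le k$. Moreover, there is a compact subset $Z$ of a finite-dimensional subspace, with $0\notin Z$, such that every sequence $t_n\to\infty$ has a subsequence along which
\[
\gamma(t_n)\wc y\in Z\qquad\text{and}\qquad\norm{\gamma(t_n)-y}\to1.
\]
\end{itemize}
The limits $y$ that arise in this way are called the \emph{weak accumulation points} of $\gamma$.

\begin{proposition}\label{prop:free}
Let $k\in(0,1]$, and suppose that $\X$ contains a ray $\gamma$ with \ES{k}. Then there is a set $\M\subset\X$ of type \textup{(W)} that admits each of the following:
\begin{enumerate}[\upshape(a)]
\item a self-map with \NE{k} and without fixed points;
\item a self-map with \NE{k} whose only fixed point is $0$, and which has an asymptotically regular orbit $\{a_n\}_n$ with the same weak accumulation points as $\gamma$, and with $\norm{a_n-\gamma(t_n)}\to0$ for some $t_n\to\infty$;
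\item for every $k'>k$, a self-map $f$ with \NE{k'} and $\inf_{x\in\M}\norm{x-f(x)}>0$.
\end{enumerate}
If $\X$ is separable and reflexive, then $\M$ can be taken to be the closed unit ball.
\end{proposition}

\begin{proof}
Intersecting $Z$ with the closed unit ball, we may assume that it lies in this ball. Choose $t_1<t_2<\cdots$, tending to infinity, so that the oscillation of $\gamma$ on $[t_n,t_{n+1}]$ tends to zero. By \ES{k}, the space $\X$ is infinite-dimensional, and so its finite-dimensional subspaces are nowhere dense. We can thus select points $a_n$, $n\ge1$, with
\[
\norm{a_n}<k,\qquad\norm{a_n-\gamma(t_n)}\to0,\qquad a_n\notin\operatorname{span}(Z\cup\{a_1,\dots,a_{n-1}\}).
\]
Then $\norm{a_{n+1}-a_n}\to0$, and $\{a_n\}_n$ has the same weak accumulation points as $\gamma$.

From now on, let $\gamma$ denote the piecewise linear ray with $\gamma(0)=0$ and $\gamma(n)=a_n$. It still satisfies \ES{k}, with the same set $Z$. In addition, it is injective and bounded by $k$, and its range $G$ is disjoint from $Z$. By \ES{k} and the Eberlein--\v{S}mulian theorem, $G\cup Z$ is weakly compact. Let $\M$ be any separable set of type (W) that contains $G\cup Z$. By Krein's theorem, the closed convex hull is such a set; in a separable reflexive space, so is the closed unit ball.

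Suppose that $\gamma(s_n)\wc x$. If $\{s_n\}_n$ has a bounded subsequence, then $x\in G$, and if it is unbounded, then $x\in Z$. Hence $x\in Z$ implies $s_n\to\infty$, so that~\eqref{eq:jump} holds with $A=G$ and $r=1$. On the other hand, $x=\gamma(s)$ implies that $\{s_n\}_n$ is bounded, and then $s_n\to s$ by injectivity. Thus $\gamma^{-1}$ is weakly continuous on $G$.

(a) Apply Lemma~\ref{lem:ext} with $A=G$ and $\sigma(\gamma(t))=t+1$. The resulting mapping has values in $G$, and it moves every point of $G$.

(b) Take $\sigma(\gamma(t))=t+\min\{t,1\}$ instead. The only fixed point is $\gamma(0)=0$, and the orbit of $a_1$ is $\{a_n\}_{n\ge1}$.

(c) Since $Z$ is norm compact, \eqref{eq:jump} shows that the norm distance between $G$ and $Z$ is positive. Choose $\delta>0$ so that $2\delta$ is less than this distance and $k\le k'(1-2\delta)$. With $B$ the closed unit ball, put
\[
G_\delta=(G+\delta B)\cap\M,\qquad Z_\delta=(Z+\delta B)\cap\M.
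\]
These sets are disjoint, and both $Z_\delta$ and $G_\delta\cup Z_\delta$ are weakly closed. Consider $w_n\wc x$ in $\M$ with $\norm{w_n-\gamma(s_n)}\le\delta$. If $\{s_n\}_n$ has a bounded subsequence, then $x\in G_\delta$. If $s_n\to\infty$, then every weak accumulation point of $\{\gamma(s_n)\}_n$ is within distance $\delta$ of $x$, and \ES{k} yields
\[
x\in Z_\delta\qquad\text{and}\qquad\liminf_{n\to\infty}\norm{w_n-x}\ge1-2\delta.
\]
This has two consequences. First, the pair $G_\delta,Z_\delta$ satisfies~\eqref{eq:jump} with $r=1-2\delta$. Second, writing $\rho=d(\cdot,Z_\delta)$, for every $\epsilon>0$ there is $\theta(\epsilon)\ge0$ such that
\begin{equation}\label{eq:theta}
x\in\M,\quad t\ge\theta(\epsilon),\quad\norm{x-\gamma(t)}\le\delta\qquad\Longrightarrow\qquad\rho(x)<\epsilon.
\end{equation}
We may take $\theta$ non-increasing and then, after enlarging it, continuous on $(0,\infty)$.

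Now apply Lemma~\ref{lem:ext} to $G_\delta$, $Z_\delta$, and $\sigma=\theta\circ\rho$. This gives a mapping $f:\,\M\to G$ with \NE{k'}. If $\norm{x-f(x)}\le\delta$ for some $x\in\M$, then $x\in G_\delta$, and thus $f(x)=\gamma(\theta(\rho(x)))$. From~\eqref{eq:theta} we get $\rho(x)<\rho(x)$, which is absurd.
\end{proof}

\subsection{Characterization of Opial spaces}

A sequence that violates~\eqref{eq:Opial} need not lie on a ray with \ES{k}, because the violation may be lost on the way from one term to the next. With two copies of the space, however, one term can be faded out in the first copy while the next one is faded in in the second.

\begin{theorem}\label{thm:main}
Let $\X$ be a Banach space, $k\in(0,1]$, and $1\le p<\infty$. In each statement below, $f$ ranges over all self-maps with \NE{k} of sets of type \textup{(W)} in the indicated space. The following are equivalent:
\begin{enumerate}[\upshape(i)]
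\item The space $\X$ satisfies \OP{k}.
\item In $\X$, the set $\Fix(f)$ is always non-empty and weakly compact.
\item In $\X\oplus_p\X$, the set $\Fix(f)$ is always non-empty.
\item In $\X\oplus_p\X$, every asymptotically regular orbit $\Sigma$ of~\eqref{eq:fp} for which $\emptyset\neq\Fix(f)\subset\Lambda(\Sigma)$ converges weakly.
\end{enumerate}
If they hold, then the weak limit in \textup{(iv)} is a fixed point.
\end{theorem}

\begin{proof}
\emph{Suppose that \textup{(i)} holds.} Then $\X\oplus_p\X$ satisfies \OP{k} as well. Indeed, let $(x_n,x_n')\wc(y,y')\neq(z,z')$. Pass to a subsequence that realizes the lower limit of the distance to $(z,z')$, and along which the four distances in the components converge. We have $k\lim\norm{x_n-y}\le\lim\norm{x_n-z}$, and likewise in the second component, and at least one of the two inequalities is strict. Adding their $p$-th powers gives~\eqref{eq:Opial}.

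Theorem~\ref{thm:ex} and Example~\ref{ex:R} now provide fixed points in both spaces. Furthermore, if $x_n\wc y$ and $\norm{x_n-f(x_n)}\to0$, then
\[
\liminf_{n\to\infty}\norm{x_n-f(y)}=\liminf_{n\to\infty}\norm{f(x_n)-f(y)}\le k\liminf_{n\to\infty}\norm{x_n-y},
\]
and so $f(y)=y$. In particular, $\Fix(f)$ is weakly sequentially compact, hence weakly compact. This proves (ii) and (iii).

For (iv) we use Opial's argument, cf.~\cite{Opi} and~\cite[\S3]{Wih}. By the above, every weak accumulation point $y$ of $\Sigma=\{x_n\}_n$ is a fixed point, so that $\psi(y)=\lim\norm{x_n-y}$ exists. If $x_{n_j}\wc y$, and $y'\neq y$ is another such point, then
\[
\psi(y)=\lim_{j\to\infty}\norm{f(x_{n_j})-f(y)}\le k\psi(y)<\psi(y').
\]
By symmetry, also $\psi(y')<\psi(y)$, a contradiction. Hence $\Sigma$ converges weakly to a fixed point.

\emph{Suppose that \textup{(i)} fails.} After passing to a subsequence, there are $x_n\wc y$ and $z\neq y$ with $\norm{x_n-y}\to a$ and $0<\lim\norm{x_n-z}\le ka$. The points $b_n=(x_n-z)/a$ and $\zeta=(y-z)/a$ satisfy
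\[
b_n\wc\zeta\neq0,\qquad\norm{b_n-\zeta}\to1,\qquad\norm{b_n}\to c\le k.
\]
Multiplying by scalars that tend to $1$, and extracting a subsequence, we may assume that the points $b_n$, $n\ge0$, are pairwise distinct, different from $\zeta$, and of norm at most $k$.

Let $\M$ be the closed convex hull of $\{0,b_1,b_2,\dots\}$, which is of type (W) by Krein's theorem. Apply Lemma~\ref{lem:ext} with $Z=\{\zeta\}$, the weakly discrete set $A=\{b_n:\,n\ge1\}$, the piecewise linear ray through $0,b_1,b_2,\dots$, and with $r=1$ and $\sigma(b_n)=n$. The resulting mapping fixes all points of $A$, but sends $\zeta$ to $0$. Thus (ii) fails.

Finally, we define a ray in $\X\oplus_p\X$ by setting, for $n\ge0$ and $s\in[0,1]$,
\begin{equation}\label{eq:square}
\gamma(n+s)=\begin{cases}
\big((1-s)^{1/p}b_n,\;s^{1/p}b_{n+1}\big)&\text{if $n$ is even},\\
\big(s^{1/p}b_{n+1},\;(1-s)^{1/p}b_n\big)&\text{if $n$ is odd}.
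\end{cases}
\end{equation}
We have $\norm{\gamma(t)}\to c$. Considering subsequences along which $s$ converges and $n$ has fixed parity, we see that $\gamma$ satisfies \ES{k} with the arc
\[
Z=\big\{\big((1-s)^{1/p}\zeta,\;s^{1/p}\zeta\big):\,s\in[0,1]\big\}.
\]
By Proposition~\ref{prop:free}~(a), statement (iii) fails. The orbit $\Sigma=\{a_n\}_n$ from Proposition~\ref{prop:free}~(b) satisfies $\norm{a_n}\to c$, that is, $\Fix(f)=\{0\}\subset\Lambda(\Sigma)$. It accumulates weakly at both $(\zeta,0)$ and $(0,\zeta)$, and so (iv) fails.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $1\le p<\infty$. A Banach space $\X$ satisfies the non-strict Opial condition if and only if
\[
\inf_{x\in\M}\norm{x-f(x)}=0
\]
for every set $\M\subset\X\oplus_p\X$ of type \textup{(W)} and every $f:\,\M\to\M$ with \NE{1}.
\end{theorem}

\begin{proof}
Suppose that \OP{k} holds for all $k<1$, and fix $x_0\in\M$. For $k\in(0,1)$, the self-map $kf+(1-k)x_0$ satisfies \NE{k}. By Theorem~\ref{thm:main} it has a fixed point $x$, and $\norm{x-f(x)}\le(1-k)\operatorname{diam}\M$. Conversely, if \OP{k} fails for some $k<1$, then the ray~\eqref{eq:square} satisfies \ES{k}, and Proposition~\ref{prop:free}~(c) applies with $k'=1$.
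\end{proof}

\begin{example}
Every Banach space satisfies \OP{k} for $k<1/2$, since $x_n\wc y$ implies $\norm{y-z}\le\liminf\norm{x_n-z}$. Hence, for $k<1/2$, condition \NE{k} yields fixed points on sets of type (W) without any geometric assumption. This bound is optimal. In the space of convergent sequences with the supremum norm, let $u$ be the piecewise linear ray through $e_1,\,e_1+e_2,\,e_2,\,e_2+e_3,\dots$. Then $u-\frac12(1,1,\dots)$ satisfies \ES{1/2}.
\end{example}

\section{Application to classical spaces}

\subsection{The critical constant in Lebesgue spaces}

For $1<p<\infty$ and $q=p/(p-1)$, let
\[
C_p=\max_{0\le\alpha\le1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{q-1}+(1-\alpha)^{q-1}\big)^{1/q}.
\]
The equality case of H\"older's inequality shows that $C_p>1$ for $p\neq2$. Franchetti~\cite{Fra} proved that
\begin{equation}\label{eq:Fra}
\Big\|\eta-\int_0^1\eta\Big\|_p\le C_p\norm{\eta}_p\qquad\forall\eta\in L^p(0,1),
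\end{equation}
and equality is attained by a step function with two values; see also~\cite[\S1]{ShSh}.

\begin{theorem}\label{thm:Lp}
Let $1<p<\infty$, $p\neq2$, and consider self-maps $f$ with \NE{k} of non-empty bounded closed convex subsets of $L^p(0,1)$.
\begin{enumerate}[\upshape(a)]
\item If $k<1/C_p$, then every such mapping has a fixed point.
\item If $k=1/C_p$, then every such mapping satisfies $\inf_x\norm{x-f(x)}_p=0$, but there is one on the closed unit ball without fixed points.
\item If $k>1/C_p$, then there is such a mapping on the closed unit ball with $\inf_x\norm{x-f(x)}_p>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathsf{E}_m$ be the operator that averages over the dyadic intervals of length $2^{-m}$. Applying~\eqref{eq:Fra} on each interval gives $\norm{I-\mathsf{E}_m}\le C_p$, cf.~\cite[Thm.~2.1]{ShSh}. For $x_n\wc y$ and any $z$, write
\[
x_n-y=(I-\mathsf{E}_m)(x_n-z)+\mathsf{E}_m(x_n-y)+(I-\mathsf{E}_m)(z-y).
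\]
The second term tends to zero in norm as $n\to\infty$, and the third one does so as $m\to\infty$. Therefore, $\liminf\norm{x_n-y}_p\le C_p\liminf\norm{x_n-z}_p$, and \OP{k} holds for $k<1/C_p$. This proves~(a). The first assertion of~(b) follows by applying (a) to $\lambda f+(1-\lambda)x_0$, with $x_0$ in the domain of $f$, and letting $\lambda\to1^-$.

For the remaining assertions we use rapidly oscillating functions, as in Opial's example~\cite{Opi}. Let $\eta$ be an extremal step function for~\eqref{eq:Fra}, extended with period $1$. Denote its mean by $\mu$, and normalize it so that $\norm{\eta-\mu}_p=1$ and $\norm{\eta}_p=1/C_p$. Since $C_p>1$, we have $\mu\neq0$. The formula $\gamma(t)(\omega)=\eta((1+t)\omega)$ defines a ray in $L^p(0,1)$, by dominated convergence. Periodicity implies that
\[
\gamma(t)\wc\mu,\qquad\norm{\gamma(t)-\mu}_p\to1,\qquad\norm{\gamma(t)}_p\to1/C_p\qquad\text{as }t\to\infty.
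\]
Hence $\gamma$ satisfies \ES{1/C_p} with $Z=\{\mu\}$, and Proposition~\ref{prop:free} completes the proof.
\end{proof}

\begin{example}
In $L^4(0,1)$, the critical constant is $1/C_4=(1+2/\sqrt3)^{-1/4}=0.825\ldots$, cf.~\cite[\S1]{ShSh}. For this value of $k$, Proposition~\ref{prop:free}~(b) gives a mapping with \NE{k} and $\Fix(f)=\{0\}$, together with an asymptotically regular orbit $\Sigma$ with $0\in\Lambda(\Sigma)$. The orbit converges weakly, but its limit $\mu$ is not a fixed point.
\end{example}

\subsection{Fixed points without the Opial condition}

For $\beta>1$, let $\X_\beta$ be the space $\ell_2$ with James's norm
\[
\norm{x}=\max\{\norm{x}_2,\,\beta\norm{x}_\infty\}.
\]
None of these is an Opial space, since $\norm{e_n-\delta e_1}=\norm{e_n}$ for $n\ge2$ and small $\delta>0$.

\begin{theorem}\label{thm:James}
Every weakly sequentially non-expansive self-map of a non-empty bounded closed convex subset of\/ $\X_\beta$ has a fixed point if and only if $\beta\le\sqrt2$.
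\end{theorem}

For non-expansive mappings, the case $\beta=\sqrt2$, in which normal structure fails, is a theorem of Karlovitz~\cite{Kar}. To verify \RA{1}, we have to find on any given ray a sequence whose deviation from its weak limit is not dominated by a single coordinate. The difficulty is that the weak limit depends on the sequence. We reduce the problem to a system of sites in which a site can change its state only while its predecessor is occupied. This is the rule of the East model, and our descent argument is inspired by the combinatorics of that model~\cite{CDG}.

\begin{lemma}\label{lem:East}
For every bounded ray $\gamma$ in $\ell_2$ there are $t_n\to\infty$ and $y\in\ell_2$ such that $u_n:=\gamma(t_n)-y\wc0$ and
\begin{equation}\label{eq:East}
\limsup_{n\to\infty}\big(\sqrt2\norm{u_n}_\infty-\norm{u_n}_2\big)\le0.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the assertion is false. Let $\gamma_i(t)$ be the coordinates of $\gamma(t)$, and put $m_N(t)=\max_{i>N}|\gamma_i(t)|$, which is continuous in $t$. An index $i>N$ at which this maximum is attained is called \emph{$N$-maximal} at time $t$. If $u_n=\gamma(t_n)-y\wc0$, then coordinatewise convergence and the fact that $y_i\to0$ give
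\begin{equation}\label{eq:mN}
\limsup_{n\to\infty}\big(\norm{u_n}_\infty-m_N(t_n)\big)\le0\qquad\forall N\ge0.
\end{equation}

\emph{Step 1: Sites.} For every $N$ there is an integer $N^+>N$ such that, at any time $t\ge N^+$, at most one $N$-maximal index exceeds $N^+$. Otherwise, there are times $t_n\ge n$ with two $N$-maximal indices larger than $n$. Along a weakly convergent subsequence we then have $\norm{u_n}_2\ge\sqrt2\,m_N(t_n)-o(1)$, and~\eqref{eq:mN} gives~\eqref{eq:East}.

Put $N_0=0$ and $N_j=N_{j-1}^+$. We say that the \emph{site} $j\ge1$ is \emph{occupied} at time $t$ if
\[
\max\{|\gamma_i(t)|:\,N_{j-1}<i\le N_j\}\ge m_{N_j}(t),
\]
and we denote the closed set of these times by $T_j$. A range $(a,b]$ of sites is called occupied if at least one of its sites is, and \emph{vacant} otherwise. We claim that
\begin{equation}\label{eq:rule}
\text{every boundary point $t\ge N_j$ of $T_{j+1}$ is an interior point of $T_j$.}
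\end{equation}
Indeed, at such a time the inequality that defines $T_{j+1}$ is an equality, and so there are two $N_j$-maximal indices. By the choice of $N_j$, they cannot both be $N_{j-1}$-maximal. Thus $m_{N_{j-1}}(t)>m_{N_j}(t)$, and the inequality that defines $T_j$ is strict.

\emph{Step 2: A forbidden pattern.} There are no integers $0\le c_0<c_1<\cdots$ such that
\begin{equation}\label{eq:pattern}
\begin{gathered}
\text{for every $n$ there is a time $t_n\ge n$ at which}\\
\text{each of the ranges $(c_0,c_1],\dots,(c_{n-1},c_n]$ is occupied.}
\end{gathered}
\end{equation}
Otherwise, pass to a subsequence with $u_n=\gamma(t_n)-y\wc0$. For $n>l$, we have
\[
m_{N_{c_{l+1}}}(t_n)\le\max\{|\gamma_i(t_n)|:\,N_{c_l}<i\le N_{c_{l+1}}\}.
\]
By~\eqref{eq:mN}, it follows that $\limsup_n\norm{u_n}_\infty\le\sup\{|y_i|:\,i>N_{c_l}\}$ for all $l$. Hence $\norm{u_n}_\infty\to0$, which again gives~\eqref{eq:East}.

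\emph{Step 3: Passages.} For integers $0\le a<b$, an \emph{$(a,b)$-passage} is a compact interval $I\subset[N_b,\infty)$ that contains a time at which $(a,b]$ is vacant, and a time at which $b$ is occupied. Such an interval contains a boundary point of $T_b$. By~\eqref{eq:rule} and induction, it is therefore an $(a,b')$-passage for all $b'\in(a,b]$. We call a set of times \emph{$a$-rich} if it contains an $(a,b)$-passage for every $b>a$. Rich sets are unbounded.

We show that $[0,\infty)$ is $a$-rich for some $a$. First, there is an $a$ such that each range $(a,b]$ is vacant at arbitrarily late times. If not, then for each $a$ some range $(a,b]$ is occupied at all late times, and iterating this gives~\eqref{eq:pattern}.

Second, infinitely many sites are occupied at arbitrarily late times. If not, then there is a $j$ such that each site beyond $j$ is eventually vacant. An $N_j$-maximal index in $(N_{l-1},N_l]$ makes the site $l$ occupied, so the least $N_j$-maximal index tends to infinity with $t$. By Step~1, it is the only $N_j$-maximal index for all large $t$. However, a unique maximal index is locally constant in $t$, because $\gamma$ is continuous and $\gamma_i(t)\to0$ as $i\to\infty$. It is then constant on a half-line, a contradiction. These two facts provide $(a,b)$-passages for infinitely many $b$, and hence for all $b>a$.

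\emph{Step 4: Descent.} Let $E$ be an $a$-rich set, and for $c>a$ let $E_c$ consist of the times in $E$ at which $(a,c]$ is occupied. We claim that $E_c$ is $c$-rich for some $c>a$.

Suppose not. Then there are integers $a<c_0<c_1<\cdots$ such that, for each $l$, the set $E_{c_l}$ contains no $(c_l,c_{l+1})$-passage. Fix $l$, and write $c=c_l$ and $c'=c_{l+1}$. We will prove that
\begin{equation}\label{eq:descent}
\begin{gathered}
\text{every $(a,c')$-passage $I\subset E$ contains an $(a,c)$-passage}\\
\text{throughout which $(c,c']$ is occupied.}
\end{gathered}
\end{equation}
Starting from an $(a,c_n)$-passage in $E$, and applying~\eqref{eq:descent} for $l=n-1,\dots,0$, we then obtain~\eqref{eq:pattern}. This contradicts Step~2 and proves the claim.

To verify~\eqref{eq:descent}, choose $\tau_0,\tau_1\in I$ such that $(a,c']$ is vacant at $\tau_0$ and $c'$ is occupied at $\tau_1$. Let $V$ be the closed set of times in $I$ at which $(c,c']$ is occupied. Let $K$ be the component of $V$ containing $\tau_1$, and let $e$ be its endpoint on the side of $\tau_0$. There are points of $I\setminus V$ arbitrarily close to $e$. Hence, if $j$ is the lowest site in $(c,c']$ that is occupied at $e$, then $e$ is a boundary point of $T_j$. By~\eqref{eq:rule}, the site $j-1$ is occupied near $e$, and the minimality of $j$ forces $j-1=c$. If $V$ were contained in $E_c$, then extending $K$ slightly beyond $e$, to a point of $I\setminus V$, would give a $(c,c')$-passage in $E_c$. Since there is none, we find a time $s\in V$ at which $(a,c]$ is vacant.

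Let $h$ be the lowest site in $(c,c']$ that is occupied at $s$, so that $(a,h-1]$ is vacant at $s$. Let $I'$ be the component of $T_h\cap I$ containing $s$. Its endpoint on the side of $\tau_0$ is a boundary point of $T_h$, and so $h-1$ is occupied there, by~\eqref{eq:rule}. Thus $I'$ is an $(a,h-1)$-passage, and hence an $(a,c)$-passage. As $h$ is occupied throughout $I'$, this proves~\eqref{eq:descent}.

\emph{Step 5: Conclusion.} By Step~3, the half-line is $c_0$-rich for some $c_0$. Repeated use of Step~4 gives integers $c_0<c_1<\cdots$ such that, for every $n$, the set of times at which all of $(c_0,c_1],\dots,(c_{n-1},c_n]$ are occupied is $c_n$-rich, and therefore unbounded. This is the pattern~\eqref{eq:pattern} excluded in Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:James}]
Let $\beta\le\sqrt2$, and let $\gamma$ be a bounded ray in $\X_\beta$. Take $t_n$, $y$, and $u_n$ from Lemma~\ref{lem:East}, and pass to a subsequence with $\norm{u_n}_2\to a$. By~\eqref{eq:East}, also $\norm{u_n}\to a$. For $z\neq y$, we obtain
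\[
\liminf_{n\to\infty}\norm{\gamma(t_n)-z}\ge\lim_{n\to\infty}\norm{u_n+y-z}_2=\big(a^2+\norm{y-z}_2^2\big)^{1/2}>a.
\]
Hence all bounded sets satisfy \RA{1}. Since $\X_\beta$ is reflexive, Theorem~\ref{thm:ex} applies.

If $\beta>\sqrt2$, choose $\delta\in(0,1]$ with $2+\delta^2\le\beta^2$, and let $u$ be the piecewise linear ray through $e_2,\,e_2+e_3,\,e_3,\,e_3+e_4,\dots$. Then $u(t)\wc0$, and $\norm{u(t)}=\norm{u(t)+\delta e_1}=\beta$ for all $t$. The ray $(u+\delta e_1)/\beta$ thus satisfies \ES{1}, and Proposition~\ref{prop:free}~(a) provides a mapping without fixed points.
\end{proof}

\begin{remark}
For $1<\beta\le\sqrt2$, the fixed point theorem for \NE{1} holds in $\X_\beta$, whereas it fails in $\X_\beta\oplus_p\X_\beta$ by Theorem~\ref{thm:main}. So this fixed point property is not preserved by direct sums, and the square in Theorem~\ref{thm:main}~(iii) is indispensable. For mere existence in a single space $\X$, we have shown that \RA{1} for all sets of type (W) is sufficient, and that the absence of rays with \ES{1} is necessary. These two conditions agree for all squares $\X\oplus_p\X$ and for the spaces of this section; we do not claim that they agree in general.
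\end{remark}

\end{document}
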